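# Noise-Free Parameter Updates Overfit: Sharp Likelihood Bounds for Proximal Interacting Particle Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal particle methods for maximum marginal likelihood estimation come in two versions, which differ only in whether noise is added to the parameter update. We determine what this noise achieves in jointly log-concave models. Scale its variance by $\tau\in[0,1]$, and let $\kappa$ be the condition number of the log marginal likelihood. With $N$ particles and $d_\theta$ parameters, the worst-case stationary loss of log marginal likelihood is, up to universal constants,

$$\frac{d_\theta+(d_\theta-1)\log\min\{\kappa,1/\tau\}}{N}.$$

The noise is therefore unnecessary for a scalar parameter. With two parameters, the noise-free method can memorise its own particles, and its worst-case loss grows without bound as smoothness is lost. The upper bounds are nonasymptotic. Their proof also gives a sharp entropy inequality for Langevin diffusions driven by anisotropic noise.

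## 1 Introduction

A latent variable model is a joint density $p_\theta(x,y)\propto e^{-U(\theta,x)}$ with parameter $\theta\in\mathbb R^{d_\theta}$, latent variable $x\in\mathbb R^{d_x}$ and fixed data $y$. Maximum marginal likelihood estimation (MMLE) seeks a minimiser $\bar\theta_\star$ of

$$K(\theta)=-\log\int e^{-U(\theta,x)}\,\mathrm dx .$$

We write $K_\star=\min K$ and call $K(\theta)-K_\star$ the *likelihood gap*.

Particle gradient descent (PGD; Kuntz et al., 2023) moves $N$ Langevin particles in the latent space and takes gradient steps in $\theta$. The interacting particle Langevin algorithm (IPLA; Akyildiz et al., 2025) also adds noise to $\theta$. Cordero Encinar et al. (2025) extend both to non-differentiable models by Moreau–Yosida smoothing with a parameter $\lambda$, obtaining MYPGD and MYIPLA. Their comparison credits MYPGD with lower variance and MYIPLA with escaping local minima. This raises a question. *In a convex model, where there is nothing to escape from, does the noise serve any purpose?*

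Existing bounds do not answer it. Caprio et al. (2025) bound the parameter error of PGD for $\mu$-strongly convex, $L$-smooth potentials. Their particle term yields a likelihood gap of order $(L/\mu)^3d_x/N$, and for MYPGD the constant $L$ is of order $1/\lambda$. Later work broadens the class of dynamics (Zhang and Akyildiz, 2026; *Posterior Connections*, 2026). We know of no lower bound that separates the two methods in likelihood.

**Contribution.** We show that the noise prevents overfitting, and we quantify the effect up to universal constants.

- We bound the particle contribution to the likelihood gap of the noise-free method by $d_\theta(12+3\log\kappa)/N$. For $d_\theta=1$ we bound it by $43/N$, with no condition on $K$ (Theorem 4.1).
- We show that the logarithm is necessary for every $N$ once $d_\theta\ge2$, and we find the worst-case gap at every noise level (Theorem 4.3). For small $\lambda$, MYPGD loses a factor of order $\log(1/\lambda)$ against MYIPLA (Corollary 4.4).
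- We show that the effect is invisible in the parameter error, which is controlled by the growth of $K$ alone (Theorem 4.2).
- We prove an optimal bound on the relative entropy between the stationary law of a Langevin diffusion with anisotropic noise and the Gibbs measure (Theorem 4.5).

Section 2 collects the tools, Section 3 defines the algorithms and Section 4 states the results. The appendices contain the proofs.

**Notation.** We write $k=d_\theta$ in proofs. A function is $L$-smooth if its gradient is $L$-Lipschitz. It has condition number at most $\kappa$ if it is $\mu$-strongly convex and $\kappa\mu$-smooth for some $\mu>0$. The set of laws with finite second moment is $\mathcal P_2$, and $W_2$ is the Wasserstein distance. The symbol $\asymp$ means equality up to universal factors.

## 2 Background

### 2.1 MMLE with interacting particles

Let $U$ be finite and convex with $e^{-U}$ integrable, so that $U$ grows at least linearly. Then $K$ is finite, coercive and convex (Prékopa, 1973). The same theorem shows that $K$ is $\mu$-strongly convex if $U-\mu\|\theta\|^2/2$ is convex. Jensen's inequality gives

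$$K(\theta+u)-K(\theta)\le\int[U(\theta+u,x)-U(\theta,x)]\,p_\theta(x|y)\,\mathrm dx. \tag{1}$$

Hence $K$ inherits $L$-smoothness, and at most quadratic growth, from $U$.

Put $z=(\theta,N^{-1/2}x^1,\dots,N^{-1/2}x^N)\in\mathbb R^d$, where $d=d_\theta+Nd_x$. For a function $f(\theta,x)$, set $\bar f(z)=N^{-1}\sum_if(\theta,x^i)$. Since $N^{-1}\sum_i\|(\theta,x^i)\|^2=\|z\|^2$, this operation preserves convexity, Lipschitz constants and smoothness constants. Define

$$H=N\bar U,\qquad \pi\propto e^{-H},\qquad V=N(K-K_\star).$$

The $\theta$-marginal of $\pi$ is proportional to $e^{-V}$ (Doucet et al., 2002; Akyildiz et al., 2025). For $\beta\in(0,1)$, convexity gives $V(\bar\theta_\star+\beta u)\le\beta V(\bar\theta_\star+u)$. A change of variables then yields

$$\log\mathbb E_\pi e^{(1-\beta)V}\le d_\theta\log(1/\beta),\qquad \mathbb E_\pi V\le d_\theta. \tag{2}$$

The second bound follows from the first by Jensen's inequality as $\beta\to1$, and is familiar from simulated annealing (Kalai and Vempala, 2006). Thus an exact sample from $\pi$ has expected gap at most $d_\theta/N$.

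### 2.2 Proximal methods

For a proper, convex, lower semi-continuous function $g_2$, let

$$g_2^\lambda(v)=\min_{v'}\{g_2(v')+\|v-v'\|^2/(2\lambda)\},\qquad v=(\theta,x).$$

This envelope is convex and $\lambda^{-1}$-smooth, and has the same infimum as $g_2$. Conversely, every convex $\lambda^{-1}$-smooth function is such an envelope (Bauschke and Combettes, 2017, Theorem 18.15). If $g_2$ is $G$-Lipschitz, then so is $g_2^\lambda$, and $0\le g_2-g_2^\lambda\le\lambda G^2/2$.

### 2.3 Optimal transport

Call a law $\rho$ *regular* if it is the convolution of a law in $\mathcal P_2$ with a non-degenerate Gaussian. We use the following facts (McCann, 1997; Villani, 2003, Chapters 2, 4 and 5).

The optimal map from a regular $\rho$ to $\pi$ is $T=\nabla\varphi$, where $\varphi$ is convex, $\varphi\in L^1(\rho)$ and $\varphi^*\in L^1(\pi)$. At almost every $z$, the function $\varphi$ has a second-order expansion with Hessian $M(z)\succ0$. For each $s\in[0,1]$, the image $\rho_s$ of $\rho$ under $T_s(z)=(1-s)z+sT(z)$ has a density, and

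$$\rho(z)=\rho_s(T_s(z))\det\big((1-s)I+sM(z)\big)\quad\text{a.e.} \tag{3}$$

## 3 Particle Methods with Tunable Parameter Noise

For $\tau\in[0,1]$ and independent standard Gaussian vectors $\xi_n^i$, consider

$$
\begin{aligned}
\theta_{n+1}&=\theta_n-\frac\gamma N\sum_{i=1}^N\nabla_\theta U(\theta_n,X_n^i)+\sqrt{\frac{2\gamma\tau}N}\,\xi_{n+1}^0,\\
X_{n+1}^i&=X_n^i-\gamma\nabla_xU(\theta_n,X_n^i)+\sqrt{2\gamma}\,\xi_{n+1}^i .
\end{aligned}
$$

The cases $\tau=0$ and $\tau=1$ are PGD and IPLA. With $U=g_1+g_2^\lambda$, they are MYPGD and MYIPLA. Throughout, $U$ is the potential on which the algorithm runs.

With $D=\operatorname{diag}(\tau I_{d_\theta},I_{Nd_x})$, the scheme reads

$$Z_{n+1/2}=Z_n-\gamma\nabla\bar U(Z_n),\qquad Z_{n+1}=Z_{n+1/2}+\sqrt{2\gamma/N}\,D^{1/2}\xi_{n+1}. \tag{4}$$

The output $\hat\theta_n$ is the $\theta$-component of $Z_{J+1/2}$, where $J$ is independent and uniform on $\{0,\dots,n-1\}$. For $\tau=0$, this is a uniformly chosen iterate. By convexity, our upper bounds also hold for the average over $J$.

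When $U$ is smooth, (4) discretises

$$\mathrm d\mathbf Z_t=-\nabla\bar U(\mathbf Z_t)\,\mathrm dt+\sqrt{2/N}\,D^{1/2}\mathrm d\mathbf B_t. \tag{5}$$

A *stationary law* is an invariant law of (5) in $\mathcal P_2$. It equals $\pi$ when $\tau=1$. For $\tau<1$, the process is in general non-reversible and its stationary law is not explicit.

## 4 Nonasymptotic Analysis

### 4.1 Assumptions

**A1.** $U=f+g$, where $f$ is convex, $L$-smooth and bounded below, and $g$ is convex, differentiable and $G$-Lipschitz.

**A2.** The function $e^{-U}$ is integrable, $\mathbb E\|Z_0\|^2<\infty$, and $\gamma L\le1/2$.

If $g_2$ is Lipschitz, take $f=g_1$ and $g=g_2^\lambda$, so that the step size need not depend on $\lambda$. For general $g_2$, including constraints that couple $\theta$ and $x$, take $f=g_1+g_2^\lambda$ and $g=0$.

Discretisation and initialisation enter only through

$$\mathcal E=\gamma\Big(G^2+\frac{2L\operatorname{tr}D}N\Big)+\frac{W_2^2(\mathcal L(Z_{1/2}),\pi)}{2n\gamma}+\frac{2(\mathbb E\bar f(Z_1)-\inf f)}n,$$

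where $\operatorname{tr}D/N=d_x+\tau d_\theta/N$.

### 4.2 The proof strategy

For $\tau=0$, the law $\rho$ of the system can be singular with respect to $\pi$, so a direct entropy comparison is impossible. We first move $\rho$ a fraction $s$ of the way towards $\pi$. The noise controls all but the $d_\theta$ largest eigenvalues of $M$, and after interpolation each of those costs at most $\log(1/s)$. This gives

$$\operatorname{KL}(\rho_s|\pi)\le d_\theta\log\frac1{s+(1-s)\tau}+(1-s)\Delta(\rho), \tag{6}$$

where $\Delta(\rho)$ measures the departure from stationarity and telescopes along the algorithm. We then estimate the cost of undoing the interpolation.

Combining (3) with a trace–determinant inequality is a classical device (McCann, 1997; Cordero-Erausquin, 2002). The telescoping argument follows Durmus et al. (2019), who treat $D=I$. The new ingredients are (6) and its pointwise form.

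### 4.3 Upper bounds

**Theorem 4.1 (Likelihood gap).** *Let A1–A2 hold and put $\mathsf G=\mathbb E[K(\hat\theta_n)-K_\star]$.*

1. *If $\tau>0$, then $\mathsf G\le 2d_\theta\log(2/\tau)/N+2\mathcal E$.*
2. *If $K$ has condition number at most $\kappa$, then $\mathsf G\le d_\theta(12+3\log\kappa)/N+6\mathcal E$.*
3. *If $d_\theta=1$, then $\mathsf G\le43/N+2\mathcal E$.*

*When $g=0$, the same bounds hold under every stationary law, with $\mathcal E=0$.*

**Theorem 4.2 (Parameter error).** *Let A1–A2 hold. Suppose that $K(\theta)-K_\star\ge\psi(\theta-\theta_\circ)$ for all $\theta$, for some point $\theta_\circ$ and some even convex $\psi:\mathbb R^{d_\theta}\to\mathbb R$. Then, for every $\tau\in[0,1]$,*

$$\mathbb E\,\psi\Big(\tfrac23(\hat\theta_n-\theta_\circ)\Big)\le\frac{7d_\theta}{2N}+\mathcal E .$$

Both theorems are proved in Appendix A. If $K$ grows like the $p$-th power of any norm, with $p\ge1$, the particle error in that norm is of order at most $(d_\theta/N)^{1/p}$. No strong convexity of $U$ is needed.

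**Remark.** Let $K_0$ be the marginal potential of the unsmoothed model $g_1+g_2$, where $g_2$ is $G$-Lipschitz. Since $0\le K_0-K\le\lambda G^2/2$, Theorem 4.1 bounds the gap in $K_0$ after adding $\lambda G^2/2$. Theorem 4.2 holds with $K_0$ in its hypothesis at the same cost, because $\psi$ may be shifted by a constant.

### 4.4 Overfitting and the sharp rate

Let $\mathcal R(d_\theta,N,\kappa,\tau)$ be the supremum of $\mathbb E_\nu[K(\theta)-K_\star]$. It is taken over all latent dimensions, all smooth convex $U$ with $e^{-U}$ integrable and $K$ of condition number at most $\kappa$, and all stationary laws $\nu$. The value $\kappa=\infty$ imposes no condition on $K$.

**Theorem 4.3 (Sharp rate).** *For all $d_\theta,N\ge1$, $\kappa\in[1,\infty]$ and $\tau\in[0,1]$,*

$$\mathcal R(d_\theta,N,\kappa,\tau)\asymp\frac{d_\theta+(d_\theta-1)\log\min\{\kappa,1/\tau\}}N,$$

*where $0\cdot\infty=0$. In particular, $\mathcal R(2,N,\infty,0)=\infty$ for every $N$.*

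**Corollary 4.4 (MYPGD against MYIPLA).** *There is a universal $c>0$ with the following property. Let $d_\theta\ge2$ and $\lambda\mu\le cN^{-2}$. Consider all potentials $U=\mu\|\theta\|^2/2+g_2^\lambda$ with $e^{-U}$ integrable and $g_2$ proper, convex, lower semi-continuous and bounded below. The supremum of the stationary gap $\mathbb E_\nu[K-K_\star]$ is at most $d_\theta/N$ for $\tau=1$. For $\tau=0$, it is*

$$\asymp\frac{d_\theta}N\log\frac1{\lambda\mu}.$$

The proofs are in Appendix B. The model behind the lower bound has $b$ rare regions of latent space, each of probability about $1/N$. A particle in one of these regions pulls on $\theta$, and the total pull encodes which regions are occupied. This sends $\theta$ to one of $e^{O(b)}$ points on a parabola. At that point, the model penalises precisely the unoccupied regions. The particles do not feel the penalty, but the log marginal likelihood falls by about $b/N$.

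The points must be in convex position, which requires a second parameter. Resolving them requires $\kappa$ and $1/\tau$ to be exponential in $b$.

The closest construction we know is that of Feldman (2016), who shows that empirical risk minimisation can fail for bounded non-Lipschitz convex losses in the plane. We borrow his use of convex bumps at points in convex position. Here, in addition, the loss must be jointly convex in the parameter and the sample, and the dynamics must find the overfitting point by itself.

### 4.5 An entropy inequality for anisotropic noise

**Theorem 4.5.** *Let $H:\mathbb R^d\to\mathbb R$ be smooth and convex, let $\pi\propto e^{-H}$ be a probability density, and let $D$ be any positive definite matrix. Every invariant law $\nu\in\mathcal P_2$ of $\mathrm d\mathbf Z_t=-\nabla H(\mathbf Z_t)\mathrm dt+\sqrt2D^{1/2}\mathrm d\mathbf B_t$ satisfies*

$$\operatorname{KL}(\nu|\pi)\le\operatorname{tr}D-d-\log\det D .$$

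*For each $D$, the right-hand side is the best bound that holds for all such $H$.*

For the particle system, the bound equals $d_\theta(\tau-1-\log\tau)$, whatever the values of $N$, $d_x$ and $\lambda$.

### 4.6 Algorithm comparison

The table summarises the particle contribution to the error. The likelihood rates are sharp in the worst case.

| Method | Gap, $d_\theta=1$ | Gap, $d_\theta\ge2$ | Parameter error under growth of order $p$ |
|---|---|---|---|
| IPLA, MYIPLA | $1/N$ | $d_\theta/N$ | $O((d_\theta/N)^{1/p})$ |
| $0<\tau<1$ | $1/N$ | $d_\theta\log(e\min\{\kappa,1/\tau\})/N$ | $O((d_\theta/N)^{1/p})$ |
| PGD, MYPGD | $1/N$ | $d_\theta\log(e\kappa)/N$ | $O((d_\theta/N)^{1/p})$ |

## 5 Conclusion

In convex models, parameter noise limits how much the parameter can record about the current particles. Any fixed fraction of the IPLA noise gives a stationary gap of order $d_\theta/N$, uniformly in the smoothing parameter. Without noise, this uniform guarantee holds only for scalar parameters.

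Our lower bounds are worst-case statements about the continuous-time stationary law. The models depend on $N$ and have slowly moving latent variables. We have not determined whether averaging the noise-free iterates over time removes the logarithm.

## A Proofs of the Upper Bounds

### A.1 Entropy after interpolation

For a regular law $\rho$, use the notation of Section 2.3 and define

$$R(z)=H(z)-H(T(z))+\operatorname{tr}\big(D(M(z)-I)\big),\qquad \Delta(\rho)=\int R\,\mathrm d\rho\in(-\infty,\infty].$$

Put $\ell_s(z)=\log(\rho_s/\pi)(T_s(z))$, so that $\int\ell_s\,\mathrm d\rho=\operatorname{KL}(\rho_s|\pi)$.

**Lemma A.1.** *For $s\in[0,1)$ with $s+\tau>0$,*

$$\ell_s\le(1-s)R+k\log\frac1{s+(1-s)\tau}\quad\text{a.e.}$$

*In particular, (6) holds.*

*Proof.* Apply (3) at $s$ and at $1$, and then use the convexity of $H$:

$$
\begin{aligned}
\ell_s&=H(T_s)-H(T)-\log\det\big(sI+(1-s)M^{-1}\big)\\
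&\le(1-s)R+(1-s)\operatorname{tr}\big(D(I-M)\big)-\log\det\big(sI+(1-s)M^{-1}\big).
\end{aligned}\tag{7}
$$

Let $\sigma_1\ge\dots\ge\sigma_d>0$ be the eigenvalues of $M$. The trace of its $\theta$-block is at most $\sigma_1+\dots+\sigma_k$. Hence

$$\operatorname{tr}(DM)\ge\tau\sum_{i\le k}\sigma_i+\sum_{i>k}\sigma_i .$$

The last two terms of (7) therefore sum to at most $\sum_{i\le k}\phi_\tau(\sigma_i)+\sum_{i>k}\phi_1(\sigma_i)$, where

$$\phi_t(\sigma)=(1-s)t(1-\sigma)-\log\big(s+(1-s)/\sigma\big).$$

Concavity of the logarithm gives $\phi_1(\sigma)\le(1-s)(1-\sigma+\log\sigma)\le0$.

It remains to show that $\phi_\tau\le-\log(s+(1-s)\tau)$. For $\sigma\le1$, we have $\phi_\tau\le\phi_1\le0$. For $1\le\sigma\le1/\tau$, the first term of $\phi_\tau$ is nonpositive and the second obeys the bound. For $\sigma\ge1/\tau$,

$$\phi_\tau'(\sigma)=(1-s)\Big(\frac1{\sigma(s\sigma+1-s)}-\tau\Big)\le0.\qquad\square$$

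### A.2 From static inequalities to the algorithm

The next proposition holds for any matrix $D\succeq0$ in (4) and (5).

**Proposition A.2.** *Let A1–A2 hold. Let $\Psi$ be convex, bounded below and of at most quadratic growth. Suppose that, for constants $a$ and $c>0$,*

$$\int\Psi\,\mathrm d\rho\le a+c\Delta(\rho)\quad\text{for every regular }\rho. \tag{8}$$

*Then $n^{-1}\sum_{j<n}\mathbb E\Psi(Z_{j+1/2})\le a+cN\mathcal E$.*

*If $g=0$, every stationary law satisfies $\int\Psi\,\mathrm d\nu\le a$. This last conclusion also holds for bounded Lipschitz $\Psi$ satisfying (8).*

*Proof.* By scaling, take $c=1$. Write $\bar\gamma=\gamma/N$.

*Noise step.* Fix $j$ and $\epsilon>0$. For $t\in[0,\bar\gamma]$, set

$$\rho^t=\mathcal L(Z_{j+1/2})*\mathcal N(0,\epsilon I+2tD),\qquad w(t)=W_2^2(\rho^t,\pi).$$

The function $w$ is continuous. Fix $t>0$, and let $\varphi$ and $M$ belong to $\rho^t$. The inequality $\langle z,z'\rangle\le\varphi(z)+\varphi^*(z')$ holds everywhere, with equality under the optimal coupling of $\rho^t$ and $\pi$. For $u<t$, it follows that

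$$w(t)-w(u)\le2(t-u)\operatorname{tr}D-2\int\rho^u(z)\,\mathbb E\big[\varphi\big(z+\sqrt{2(t-u)}D^{1/2}\xi\big)-\varphi(z)\big]\mathrm dz .$$

Here $\varphi\in L^1(\rho^u)$, by Jensen's inequality and because $\varphi$ has an affine minorant.

Subtracting the mean-zero linear term of $\varphi$ at $z$ makes the bracket nonnegative. Also, $\rho^u\to\rho^t$ pointwise as $u\uparrow t$. Fatou's lemma and the second-order expansion of $\varphi$ therefore give

$$\limsup_{u\uparrow t}\frac{w(t)-w(u)}{t-u}\le2\int\operatorname{tr}\big(D(I-M)\big)\mathrm d\rho^t=2\big(\mathbb E_{\rho^t}H-\mathbb E_\pi H-\Delta(\rho^t)\big).$$

By Jensen's inequality, $\mathbb E_{\rho^t}H\le\mathbb E_{\rho^{\bar\gamma}}H$ and $\mathbb E_{\rho^t}\Psi\ge\mathbb E\Psi(Z_{j+1/2})$. With (8), this bounds the upper left Dini derivative of $w$ by a constant on $(0,\bar\gamma]$. Since $w$ is continuous, the same constant bounds $(w(\bar\gamma)-w(0))/\bar\gamma$. Let $\epsilon\to0$, using that $H$ has at most quadratic growth. We obtain

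$$W_2^2(\mathcal L(Z_{j+1}),\pi)\le w_j+2\bar\gamma\big(\mathbb EH(Z_{j+1})-\mathbb E_\pi H+a-\mathbb E\Psi(Z_{j+1/2})\big),$$

where $w_j=W_2^2(\mathcal L(Z_{j+1/2}),\pi)$.

*Gradient step.* Couple $Z_{j+1}$ optimally with $\pi$, expand the square and use the convexity of $\bar U$. This gives

$$w_{j+1}\le W_2^2(\mathcal L(Z_{j+1}),\pi)-2\bar\gamma\big(\mathbb EH(Z_{j+1})-\mathbb E_\pi H\big)+\gamma^2\mathbb E\|\nabla\bar U(Z_{j+1})\|^2 .$$

Adding the two inequalities and summing over $j$ yields

$$\frac1n\sum_{j<n}\mathbb E\Psi(Z_{j+1/2})\le a+N\Big(\frac{w_0}{2n\gamma}+\frac\gamma{2n}\sum_{j=1}^n\mathbb E\|\nabla\bar U(Z_j)\|^2\Big). \tag{9}$$

We have $\langle\nabla\bar f,\nabla\bar U\rangle\ge(\|\nabla\bar U\|^2-G^2)/2$. Smoothness of $\bar f$ and $\gamma L\le1/2$ then imply

$$\frac\gamma4\mathbb E\|\nabla\bar U(Z_j)\|^2\le\mathbb E\bar f(Z_j)-\mathbb E\bar f(Z_{j+1})+\gamma\Big(\frac{G^2}2+\frac{L\operatorname{tr}D}N\Big).$$

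Summing shows that the bracket in (9) is at most $\mathcal E$.

*Stationary laws.* Let $g=0$, $Z_0\sim\nu$ and $\gamma=t/n$. The Euler scheme with Lipschitz drift converges in $L^2$ on $[0,t]$. Hence $\max_{j<n}W_2(\mathcal L(Z_{j+1/2}),\nu)\to0$ as $n\to\infty$, and

$$\int\Psi\,\mathrm d\nu\le a+NW_2^2(\nu,\pi)/(2t).$$

Now let $t\to\infty$. For bounded Lipschitz $\Psi$, the one use of Jensen's inequality on $\Psi$ is replaced by an error of at most $\operatorname{Lip}(\Psi)(\epsilon d+2\bar\gamma\operatorname{tr}D)^{1/2}$. This error vanishes in the same limits. $\square$

### A.3 Proofs of Theorems 4.1 and 4.2

By Proposition A.2, it suffices to prove inequalities of the form (8). Let $\rho$ be regular with $\Delta=\Delta(\rho)<\infty$, and let $Z\sim\rho$. Write $\theta$, $\theta'$ and $\theta_s$ for the parameter components of $Z$, $T(Z)$ and $T_s(Z)$.

By (2), $\mathbb EV(\theta')\le k$. The Donsker–Varadhan inequality, (2) and (6) give

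$$(1-\beta)\,\mathbb EV(\theta_s)\le(1-s)\Delta+k\log\frac1{\beta(s+(1-s)\tau)}. \tag{10}$$

*Theorem 4.1(1).* Take $s=0$ and $\beta=1/2$ in (10).

*Theorem 4.1(2).* Let $V$ be $\Lambda$-smooth and $(\Lambda/\kappa)$-strongly convex. Since $V\ge0$, we have $\|\nabla V\|^2\le2\Lambda V$, and so

$$V(u)\le2V(v)+\Lambda\|u-v\|^2\quad\text{for all }u,v. \tag{11}$$

Choose $s=1/(1+2\sqrt\kappa)$. Then $\theta-\theta_s=(\theta_s-\theta')/(2\sqrt\kappa)$. Strong convexity gives $\Lambda\|\theta-\theta_s\|^2\le V(\theta_s)+V(\theta')$, so $V(\theta)\le3V(\theta_s)+V(\theta')$. Apply (10) with $\beta=1/2$:

$$\mathbb EV(\theta)\le6(1-s)\Delta+6k\log(6\sqrt\kappa)+k\le6(1-s)\Delta+k(12+3\log\kappa).$$

*Theorem 4.1(3).* Let $k=1$ and translate so that $\bar\theta_\star=0$. Since $\log t\le t/e$, we have $\mathbb E(\ell_{1/2})_-\le1/e$. Lemma A.1 gives $R\ge2\ell_{1/2}-2\log2$. Hence

$$\mathbb ER_+\le\Delta+2/e+2\log2\le\Delta+2.13 .$$

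Fix $u\ge1$, write $\{V\le u\}=[t^-,t^+]$ and put $A=t^+-t^-$. Bounding $V$ by its chords from the origin gives $\int e^{-V}\ge A(1-e^{-1})/u$. Let $p$ be a subgradient of $V$ at $t^+$. Then $p\ge u/t^+>1/A$, so $s=1/(pA)$ lies in $(0,1)$. Consider the event

$$E=\{\theta>t^+,\ V(\theta')\le u,\ R\le u/2\}.$$

On $E$ we have $\theta_s\ge t^+-1/p$, and Lemma A.1 gives $(\rho_s/\pi)(T_s(Z))\le pAe^{u/2}$. Using $V(t)\ge u+p(t-t^+)$, we obtain

$$\mathbb P(E)\le pAe^{u/2}\,\pi(\theta\ge t^+-1/p)\le pAe^{u/2}\,\frac{e^{1-u}/p}{A(1-e^{-1})/u}\le4.5\,ue^{-u/2}.$$

The same argument applies to $\theta<t^-$. Thus, for $u\ge1$,

$$\mathbb P(V(\theta)>u)\le\mathbb P(V(\theta')>u)+\mathbb P(R>u/2)+9ue^{-u/2}.$$

Integrating gives $\mathbb EV(\theta)\le1+1+2(\Delta+2.13)+36\le2\Delta+43$.

*Theorem 4.2.* With $s=1/5$,

$$\tfrac23(\theta-\theta_\circ)=\tfrac56(\theta_s-\theta_\circ)+\tfrac16(\theta_\circ-\theta').$$

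Use that $\psi$ is even and convex, and apply (10) with $\beta=1/4$:

$$N\,\mathbb E\psi\big(\tfrac23(\theta-\theta_\circ)\big)\le\tfrac56\mathbb EV(\theta_s)+\tfrac16\mathbb EV(\theta')\le\tfrac89\Delta+k\big(\tfrac{10}9\log20+\tfrac16\big)\le\tfrac89\Delta+\tfrac72k .$$

The function $\psi$ is bounded below by $\psi(0)$ and above by a translate of $K-K_\star$, so Proposition A.2 applies. $\square$

### A.4 Proof of Theorem 4.5

Take $N=1$ and $\bar U=H$, and put $c_D=\operatorname{tr}D-d-\log\det D$. Inequality (7) holds for every $D$. At $s=0$, together with $\log\det(DM)\le\operatorname{tr}(DM)-d$, it gives $\operatorname{KL}(\rho|\pi)\le c_D+\Delta(\rho)$.

Every bounded Lipschitz $\Psi$ therefore satisfies (8) with $c=1$ and $a=c_D+\log\mathbb E_\pi e^\Psi$. Proposition A.2 yields $\mathbb E_\nu\Psi-\log\mathbb E_\pi e^\Psi\le c_D$. The supremum of the left-hand side over $\Psi$ is $\operatorname{KL}(\nu|\pi)$.

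For sharpness, work in an orthonormal eigenbasis of $D$, with eigenvalues $D_i$. Take $H(z)=\sum_i(\epsilon^2+z_i^2)^{1/2}$. Then $\nu\propto\exp(-\sum_i(\epsilon^2+z_i^2)^{1/2}/D_i)$. As $\epsilon\to0$, dominated convergence gives $\operatorname{KL}(\nu|\pi)\to\sum_i(D_i-1-\log D_i)=c_D$. $\square$

## B Proofs of the Lower Bounds

In this appendix, $c$ and $C$ denote positive universal constants that may change between occurrences.

**Proposition B.1.** *Let $b\ge C$ be an integer, $N\ge1$ and $\tau\le e^{-Cb}$. There is a potential $U$ on $\mathbb R^2\times\mathbb R^b$, with $e^{-U}$ integrable, such that:*

1. *$U-\|\theta\|^2/(2N)$ is convex, bounded below and $e^{Cb}$-smooth;*
2. *$V$ is $1$-strongly convex and $e^{Cb}$-smooth;*
3. *a stationary law exists, and every stationary law satisfies $\mathbb E_\nu V\ge cb$.*

### B.1 The model

Let $b\ge80$. Let $\chi(t)$ equal $0$ for $t\le0$, $t^2/2$ on $[0,1]$, and $t-1/2$ for $t\ge1$. This function is convex, nondecreasing, $1$-Lipschitz and $1$-smooth.

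**A code for the occupancy counts.** The set $\mathcal M=\{m\in\mathbb N_0^b:1\le\sum_jm_j\le b/2\}$ has at most $4^b$ elements. Put $Q=16^b$. For $w$ uniform on $\{1,\dots,Q\}^b$, two distinct elements of $\mathcal M$ have the same inner product with $w$ with probability at most $1/Q$. By a union bound, we may fix $w$ so that $m\mapsto\langle w,m\rangle$ is injective on $\mathcal M$. Set

$$\alpha=\frac1{20Nb},\qquad\epsilon=b^{-2},\qquad\delta=\frac\epsilon Q,\qquad v_j=\frac{w_j}Q,\qquad r=\frac{\delta^2}{72}.$$

**Points on a parabola.** Let $\Phi(\theta)=\|\theta\|^2/2+\chi(\chi(\theta_1)-\theta_2)$. For $m\in\mathcal M$, let $t_m\in(0,1]$ solve $t+t^3/4=\delta\langle w,m\rangle$, and put $\vartheta_m=(t_m,t_m^2/4)$. Direct differentiation gives

$$\nabla\Phi(\vartheta_m)=(\delta\langle w,m\rangle,0). \tag{12}$$

The numbers $t_m$, together with $0$, are $\delta/2$-separated.

**Convex bumps.** The affine function $A_m(\theta)=4\theta_2-2t_m\theta_1+t_m^2$ satisfies $A_m(t,t^2/4)=(t-t_m)^2$ and $\|\nabla A_m\|\le\sqrt{20}$. Hence $B_m=\chi(3/2-8A_m/\delta^2)$ equals $1$ at $\vartheta_m$. It vanishes at every other $\vartheta_{m'}$ and on the ball $\|\theta\|\le r$. Define

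$$h_j=b\sum_{m\in\mathcal M:\,m_j=0}B_m,\qquad\text{so that}\qquad h_j(\vartheta_m)=b\,\mathbf 1\{m_j=0\}.$$

Each $h_j$ is nonnegative, convex, $e^{Cb}$-Lipschitz and $e^{Cb}$-smooth.

**The potential.** Define

$$U(\theta,x)=\frac{\Phi(\theta)}N+\sum_{j=1}^b\Big[\alpha x_j+\chi\big(h_j(\theta)-x_j\big)+\epsilon\chi\big(b+2-v_j\theta_1-x_j\big)\Big]. \tag{13}$$

A convex nondecreasing function of a convex function is convex. Also, $U\ge\|\theta\|^2/(2N)+\sum_j[\alpha x_j+\chi(-x_j)]$. These facts and the bounds on $h_j$ give integrability and property 1.

### B.2 The marginal likelihood

Let $Y$ have density $q(y)\propto e^{-\alpha y-\chi(-y)}$. Its normalising constant lies in $[1/\alpha,1/\alpha+2]$. Substituting $x_j=h_j(\theta)+y$ gives

$$K=\frac\Phi N+\sum_j\big[\alpha h_j+F(b+2-v_j\theta_1-h_j)\big]+\text{const},\qquad F(t)=-\log\mathbb Ee^{-\epsilon\chi(t-Y)}\ge0 .$$

Let $q_t(y)\propto q(y)e^{-\epsilon\chi(t-y)}$. Its logarithmic derivative is $-\alpha+\chi'(-y)+\epsilon\chi'(t-y)$. This is at least $-\alpha$, which implies $q_t\le\alpha$. It also has mean zero under $q_t$, which implies

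$$0\le F'(t)=\mathbb E_{q_t}[\epsilon\chi'(t-Y)]\le\alpha.$$

Moreover,

$$F''(t)=\epsilon\,\mathbb P_{q_t}(t-1\le Y\le t)-\operatorname{Var}_{q_t}\big(\epsilon\chi'(t-Y)\big),$$

and both terms lie in $[0,\alpha]$. Since $N\alpha\le1$, the function $V$ is $\Lambda$-smooth with $\Lambda\le e^{Cb}$. It is $1$-strongly convex by Section 2.1. This proves property 2.

By Jensen's inequality, $F(b+2)\le\epsilon\,\mathbb E(b+2-Y)_+\le C\alpha$. Each $m\in\mathcal M$ has at least $b/2$ zero entries. Therefore

$$V(\vartheta_m)\ge N\big(K(\vartheta_m)-K(0)\big)\ge N\alpha b^2/2-CNb\alpha\ge b/40-C. \tag{14}$$

### B.3 The particles select the overfitting point

We now use unscaled coordinates $\mathbf x=(x_j^i)\in\mathbb R^{Nb}$, and write

$$H(\theta,\mathbf x)=\sum_iU(\theta,x^i),\qquad H_0(\mathbf x)=\sum_{i,j}\big[\alpha x_j^i+\chi(-x_j^i)\big].$$

Let $m_j(\mathbf x)=\#\{i:x_j^i\in[0,b]\}$. Let $\mathcal G$ be the set on which every $x_j^i$ lies in $[0,b]\cup[b+3,\infty)$ and $m(\mathbf x)\in\mathcal M$.

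Let $\Gamma_{\mathbf x}$ be the law proportional to $e^{-H(\cdot,\mathbf x)/\tau}$, and let $W(\mathbf x)=-\tau\log\int e^{-H/\tau}\mathrm d\theta$. For $\tau=0$, these mean the point mass at the minimiser and $\min_\theta H$. Define $\nu_0$ by drawing $\mathbf x$ from the density proportional to $e^{-W}$, and then drawing $\theta\sim\Gamma_{\mathbf x}$.

**Lemma B.2.** *If $b\ge C$ and $\tau\le e^{-Cb}$, then $\mathbb E_{\nu_0}V\ge cb$.*

*Proof.* Let $\mathbf x\in\mathcal G$ and $m=m(\mathbf x)$. At $\theta=\vartheta_m$, every argument $h_j-x_j^i$ is nonpositive. Indeed, either $m_j\ge1$ and $h_j=0$, or $m_j=0$ and $x_j^i\ge b+3$. The argument of the last $\chi$ in (13) is at least $1$ if $x_j^i\le b$, and is nonpositive otherwise. By (12),

$$\nabla_\theta H(\vartheta_m,\mathbf x)=\nabla\Phi(\vartheta_m)-\Big(\epsilon\sum_jv_jm_j,\,0\Big)=0 .$$

The function $H(\cdot,\mathbf x)$ is $1$-strongly convex, so $\vartheta_m$ is its minimiser. Integration by parts gives $\mathbb E_{\Gamma_{\mathbf x}}\|\theta-\vartheta_m\|^2\le2\tau$, which is also trivially true for $\tau=0$. By (11) and (14),

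$$\mathbb E_{\Gamma_{\mathbf x}}V\ge V(\vartheta_m)/2-\Lambda\tau\ge b/80-C\qquad(\mathbf x\in\mathcal G).$$

It remains to bound $\nu_0(\mathcal G)$ from below. Under the density proportional to $e^{-H_0}$, the $Nb$ coordinates are independent copies of $Y$. We have

$$\mathbb P\big(Y\notin[0,b]\cup[b+3,\infty)\big)\le5\alpha,\qquad\alpha b/2\le\mathbb P(Y\in[0,b])\le\alpha b.$$

Some coordinate is therefore misplaced with probability at most $1/4$. The total count exceeds $b/2$ with probability at most $1/10$, and vanishes with probability at most $e^{-b/40}\le e^{-2}$. So $\mathcal G$ has probability at least $1/2$ under this density.

The bound $H\ge H_0+\|\theta\|^2/2$ gives $W\ge H_0-2$ everywhere. For $\mathbf x\in\mathcal G$ and $\|\theta\|\le r$, we have $h_j=0$ and

$$H\le H_0+\Phi+\epsilon(b+3)b/2\le H_0+2.$$

Thus $W\le H_0+2+\tau\log(r^{-2})\le H_0+3$ on $\mathcal G$. It follows that $\nu_0(\mathcal G)\ge e^{-5}/2$. Since $V\ge0$, the lemma follows. $\square$

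### B.4 Slowing the latent variables

For $\eta\in(0,1]$, let $U_\eta(\theta,x)=U(\theta,\eta x)$. This changes $K$ by a constant and preserves properties 1 and 2.

**Lemma B.3.** *Each $U_\eta$ has a stationary law. Let $\nu_\eta$ be the image of any such law under $(\theta,\mathbf x)\mapsto(\theta,\eta\mathbf x)$. Then $\nu_\eta\to\nu_0$ weakly as $\eta\to0$.*

*Proof.* By convexity, $\langle\nabla\bar U_\eta(z),z\rangle\ge\bar U_\eta(z)-\bar U_\eta(0)$, which grows at least linearly. The generator of (5) applied to $(1+\|z\|^2)^{3/2}$ is therefore at most $a_1-a_2\|z\|^2$ for some $a_1,a_2>0$. The Krylov–Bogoliubov argument gives an invariant law in $\mathcal P_2$.

The law $\nu_\eta$ is invariant for the generator $N^{-1}\mathcal A_\theta+\eta^2\mathcal A_{\mathbf x}$, where

$$\mathcal A_\theta\phi=\tau\operatorname{tr}\nabla_\theta^2\phi-\langle\nabla_\theta H,\nabla_\theta\phi\rangle,\qquad\mathcal A_{\mathbf x}\phi=\operatorname{tr}\nabla_{\mathbf x}^2\phi-\langle\nabla_{\mathbf x}H,\nabla_{\mathbf x}\phi\rangle.$$

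Itô's formula for $\|\theta\|^2$ and $\|\mathbf x\|^2$ gives $\mathbb E_{\nu_\eta}\langle\nabla H,(\theta,\mathbf x)\rangle=2\tau+Nb$. Hence $\mathbb E_{\nu_\eta}H\le H(0)+2+Nb$, and the family $(\nu_\eta)$ is tight. Let $\nu$ be a limit point as $\eta\to0$.

We use Echeverría's theorem (Ethier and Kurtz, 1986, Theorem 4.9.17). For a diffusion with Lipschitz coefficients, it says that a probability measure annihilating the generator on $C_c^\infty$ is invariant.

Passing to the limit gives $\int\mathcal A_\theta\phi\,\mathrm d\nu=0$ for all $\phi\in C_c^\infty$. Test against products $\phi_1(\theta)\phi_2(\mathbf x)$, with $\phi_1$ in a countable dense family. This shows that, for almost every $\mathbf x$, the conditional law of $\theta$ is invariant for $\mathcal A_\theta$. By strong convexity that invariant law is unique, so it equals $\Gamma_{\mathbf x}$.

For $\phi\in C_c^\infty$ depending only on $\mathbf x$, we have $\int\mathcal A_{\mathbf x}\phi\,\mathrm d\nu_\eta=0$. Since $\nabla_{\mathbf x}H$ is bounded and continuous, the identity passes to $\nu$.

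The function $W$ is convex by Prékopa's theorem, or by partial minimisation when $\tau=0$. The argument for (1) gives

$$W(\mathbf x+\mathbf u)-W(\mathbf x)\le\mathbb E_{\Gamma_{\mathbf x}}[H(\theta,\mathbf x+\mathbf u)-H(\theta,\mathbf x)].$$

So $W$ is smooth, with $\nabla W=\mathbb E_{\Gamma_{\mathbf x}}\nabla_{\mathbf x}H$. The $\mathbf x$-marginal of $\nu$ is therefore invariant for the Langevin diffusion with potential $W$. That diffusion is elliptic, so its only invariant law is proportional to $e^{-W}$. Thus $\nu=\nu_0$. $\square$

Since $V$ is continuous and nonnegative, Lemmas B.2 and B.3 give $\liminf_{\eta\to0}\mathbb E_{\nu_\eta}V\ge cb$ for every choice of stationary laws. After halving $c$, the potential $U_\eta$ has property 3 for all small $\eta$. This proves Proposition B.1. $\square$

### B.5 Proofs of Theorem 4.3 and Corollary 4.4

The upper bound in Theorem 4.3 is the stationary form of Theorem 4.1.

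For the lower bound, first take $U=\|\theta\|^2/2+\|x-\theta\|^2/2$, for which $\kappa=1$. In each coordinate, $\theta$ and the particle mean form an Ornstein–Uhlenbeck process. Its stationary covariance $\Sigma$ solves

$$S\Sigma+\Sigma S=\frac2N\begin{pmatrix}\tau&0\\0&1\end{pmatrix},\qquad S=\begin{pmatrix}2&-1\\-1&1\end{pmatrix}.$$

This gives $\Sigma_{11}=(1+2\tau)/(3N)$, so $\mathcal R\ge k/(6N)$. The theorem follows when $k=1$, and when $\min\{\kappa,1/\tau\}$ is bounded by a universal constant.

Otherwise, choose an integer $b\asymp\log\min\{\kappa,1/\tau\}$ with $e^{Cb}\le\min\{\kappa,1/\tau\}$. If the minimum is infinite, take $b$ arbitrarily large. Add $\lfloor k/2\rfloor$ copies of the potential in Proposition B.1, in separate variables. If $k$ is odd, also add $\theta_k^2/(2N)$. The blocks evolve independently, and $K$ has condition number at most $e^{Cb}\le\kappa$. Hence $\mathcal R\ge c\lfloor k/2\rfloor b/N$, which proves Theorem 4.3.

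In Corollary 4.4, the bound for $\tau=1$ is (2). For $\tau=0$, the upper bound is Theorem 4.1(2) with $\kappa=1+1/(\lambda\mu)$.

For the lower bound, compose the potential just constructed with the dilation of all variables by $\sqrt{N\mu}$. This only rescales space and time in (5), so the stationary gap is unchanged. The new potential is $\mu\|\theta\|^2/2$ plus a convex, lower bounded, $N\mu e^{Cb}$-smooth function. By Section 2.2, that function is an envelope $g_2^\lambda$ whenever $e^{Cb}\le1/(N\lambda\mu)$.

The hypothesis $\lambda\mu\le cN^{-2}$ gives $1/(N\lambda\mu)\ge(\lambda\mu)^{-1/2}\ge c^{-1/2}$. For $c$ small enough, we may therefore take $b\asymp\log(1/(\lambda\mu))$. $\square$
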